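\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\n}{\mathbf n}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bfseries\sffamily The Multi-Charge Ensemble on the Circle\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider logarithmically repelling particles on the unit circle, of finitely many species with arbitrary positive charges, at any positive temperature and with no external field. We prove that when the total charge $N$ tends to infinity and the proportions of the species converge, all scaled correlation functions converge locally uniformly. The limiting point process is ergodic and depends continuously on the proportions, and the free energy is strictly convex. For charges one and two at inverse temperature $b$, the fugacity scales as $N^{(1+b)/2}$ and the limits interpolate between $\Sine_b$ and $\Sine_{4b}$. This extends the scaling limit found by Shum and Sinclair for $b=1$. We do not obtain closed formulas for the new limits.
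\end{abstract}

{\bf MSC:} 60B20, 60G55, 82B21, 82B26

{\bf Keywords:} multicomponent log-gas, circular ensemble, scaling limit, sine process, phase separation
\vspace{1cm}

The circular $\beta$-ensemble has determinantal or Pfaffian correlations when $\beta=1,2,4$. Its local statistics nevertheless converge for every $\beta>0$ \cite{KS}, and the limit is the process $\Sine_\beta$ \cite{VV,Na}. Much less is known when the particles carry unequal charges. Shum and Sinclair \cite{SS} computed the scaling limit of a mixture of charges one and two at inverse temperature $b=1$, where the ensemble is Pfaffian. The corresponding model with fixed populations was solved by Forrester \cite{F84}, \cite[\S6.7]{Fbook}. These limits form a path from $\Sine_1$ to $\Sine_4$.

Our aim is to show that the limit exists, and interpolates continuously between the pure phases, for any finite set of positive charges and any temperature. No formulas for the correlations are available in this generality. The energy is convex once the order of the species around the circle is fixed, but that order is itself random, and we must exclude the possibility that it has several competing phases.

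The argument runs as follows. If two large systems had different local statistics, exchanging a stretch of length $T$ between them would create an interface at a prescribed place. By rotation invariance such an interface has probability $O(1/T)$. On the other hand, we show that the exchange typically costs only $o(\log T)$ in free energy, provided each system keeps its own long-wavelength displacements. These two facts are incompatible.

\section{The Multi-Charge Model}

Fix an inverse temperature $b>0$, a finite set $\A$ of species, and real charges $q(a)>0$ for $a\in\A$. A \emph{population} $\n=(n_a)_{a\in\A}$ has $n=\sum n_a$ particles, \emph{total charge} $N=\sum q(a)n_a$, and \emph{composition}
\[
\rho(\n)=\big(q(a)n_a/N\big)_{a\in\A}.
\]
The composition lies in the closed simplex $\Delta$ of probability vectors on $\A$. If $q_i$ is the charge of the $i$th particle, the locations $\zeta_i\in\mathbb T$ have density
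\begin{equation}\label{density}
\frac1{Z_\n\prod_a n_a!}\prod_{i<j}|\zeta_i-\zeta_j|^{bq_iq_j}
\end{equation}
with respect to arc length. We normalize the partition function by setting
\begin{equation}\label{Zn}
\mathcal Z_\n=Z_\n\prod_a(N/2\pi)^{(1-bq(a)^2/2)n_a}.
\end{equation}

When the charges are integers with greatest common divisor one, we may instead fix $N$ and give each population of total charge $N$ a probability proportional to $Z_\n\prod_aX_a^{n_a}$. We call this the \emph{fugacity ensemble}. If
\begin{equation}\label{fug}
X_a=(N/2\pi)^{1-bq(a)^2/2}\,e^{\lambda_aq(a)},
\end{equation}
this probability is proportional to $\mathcal Z_\n e^{N\lambda\cdot\rho(\n)}$. The ensemble of \cite{SS} has charges $1$ and $2$, fugacities $X$ and $1$, and $b=1$.

\section{Global Statistics}

\begin{thm}\label{free}
There is a continuous, strictly convex function $f$ on $\Delta$ such that
\[
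\frac1N\log\mathcal Z_\n\longrightarrow-f(\rho)
\]
whenever $N\to\infty$ and $\rho(\n)\to\rho$.
\end{thm}

Strict convexity says that phases of different composition never coexist. For $\lambda\in\R^\A$, let $\rho^\lambda$ be the unique maximizer of $\lambda\cdot\rho-f(\rho)$. It depends continuously on $\lambda$, and every interior point of $\Delta$ is of this form.

\begin{cor}\label{conc}
In the fugacity ensemble, suppose the parameters in \eqref{fug} converge to $\lambda$ as $N\to\infty$. Then for every $\eps>0$ the probability that $|\rho(\n)-\rho^\lambda|>\eps$ is exponentially small in $N$.
\end{cor}

\section{Local Statistics}

Write $\zeta_j=e^{2\pi\ii x_j/N}$. The points $x_j+N\Z$, marked by their species, form a stationary point process on $\R\times\A$ with unit charge density. We call it the \emph{scaled ensemble}. Let $R^\n_{a_1\dots a_\ell}(x_1,\dots,x_\ell)$ denote the correlation functions of \eqref{density} in these coordinates. Our main result is the following.

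\begin{thm}\label{main}
Let $b>0$ and the positive charges be arbitrary. For each $\rho\in\Delta$ there is a stationary point process $\mathcal P_\rho$ on $\R\times\A$, with continuous correlation functions $R^\rho_{a_1\dots a_\ell}$, having these properties.
\begin{enumerate}
\item If $N\to\infty$ and $\rho(\n)\to\rho$, the scaled ensemble converges in law to $\mathcal P_\rho$. Moreover, for all $\ell$ and $a_1,\dots,a_\ell$,
\[
R^\n_{a_1\dots a_\ell}\longrightarrow R^\rho_{a_1\dots a_\ell}\qquad\text{locally uniformly on }\R^\ell.
\]
\item In the same topologies, $\mathcal P_\rho$ and its correlation functions are continuous in $\rho\in\Delta$.
\item $\mathcal P_\rho$ is ergodic under translations, and species $a$ has density $\rho_a/q(a)$.
\end{enumerate}
\end{thm}

At the vertex $\rho_a=1$, the process $\mathcal P_\rho$ is the limit of the circular $\beta$-ensemble with $\beta=bq(a)^2$. That is, it is $\Sine_\beta$ at density $1/q(a)$. By ergodicity the intermediate processes are not mixtures of these: each species has its prescribed density in almost every realization.

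For the two-charge model we can treat every scaling of the fugacity, and both parities of $N$.

\begin{cor}\label{two}
Take charges $1$ and $2$, fugacities $X$ and $1$, and any $b>0$. There is a continuous nondecreasing map $p_b$ of $[0,\infty]$ onto $[0,1]$ with the following property. If
\[
X/N^{(1+b)/2}\longrightarrow r\in[0,\infty],
\]
then the number of charge one particles, divided by $N$, converges in probability to $p_b(r)$. The scaled ensemble converges to $\mathcal P_{(p_b(r),1-p_b(r))}$, with locally uniform convergence of all correlation functions. The limit is continuous in $r$. It is $\Sine_{4b}$ at density $1/2$ when $r=0$, and $\Sine_b$ at density $1$ when $r=\infty$.
\end{cor}

When $b=1$ this is the scaling $X=Nr$ of \cite{SS}. In that case $p_1(r)=2r\arctan(1/2r)$ and the limit is the Pfaffian process found there \cite[Theorems 2.2 and 3.2]{SS}.

\section{Acknowledgments}

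Several earlier works should be credited in addition to \cite{F84,Fbook,SS}. The Pfaffian two-charge model has been studied further in \cite{RSX,DHR,FL}. For integer charges at special temperatures there are algebraic formulas for partition functions \cite{JJK,Si,WW}. For a single species, variational characterizations of the limit are given in \cite{EHL,CL}.

The proof of Lemma~\ref{apriori}(i) is the loop equation method of Bourgade, Mody and Pain \cite{BMP}, adapted to unequal charges. Comparing the energy of an interface with the entropy of its location is the argument of Landau and Thouless \cite{Th}, made rigorous for spin systems by Simon and Sokal \cite{SiSo}. The idea that long-range repulsion forbids phase coexistence appears, for other models, in \cite{JKS,BCK}. The one-sided factorization in Section~\ref{sec:ex} is modelled on linear prediction theory, and \eqref{osc} is a standard oscillation inequality for ergodic averages; see \cite{JKRW}.

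\section{Proofs}

\subsection{Words and the Charge Coordinate}

Put $q_+=2\max q(a)$. A \emph{word} $w$ is a list of cells $0,\dots,n-1$, extended periodically. Cell $i$ has a letter $a_i\in\A$ and a length $q_i\in(0,q_+]$. The word is \emph{proper} if $q_i=q(a_i)$ for all $i$. We write $N=|w|=\sum_{i=0}^{n-1}q_i$, and always assume $N$ is large.

A \emph{configuration} of $w$ is a sequence $0=x_0<\dots<x_{n-1}<N$, extended by $x_{i+n}=x_i+N$. Its gaps are $g_i=x_i-x_{i-1}$. With sums over one period, set
\begin{align*}
H&=-\sum_{i<j}q_iq_j\log\Big|2\sin\frac{\pi(x_i-x_j)}N\Big|+\frac12\sum_iq_i^2\log\frac N{2\pi},\\
U&=\sum_i\Phi\big((a_{i+j},g_{i+j})_{|j|\le k_0}\big),\qquad
Z(w)=\int e^{-bH-U}\,dx_1\cdots dx_{n-1}.
\end{align*}
Here $k_0$ is fixed, and $\Phi$ is a bounded function with two bounded continuous derivatives in the gaps. Our model has $\Phi=0$; the extra term will be used to record local observables. The integral $Z(w)$ is invariant under cyclic shifts of $w$. Let
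\begin{equation}\label{Zsum}
\mathcal Z_\n=\sum_wq_0Z(w),
\end{equation}
summed over proper words with population $\n$. For $\Phi=0$ this agrees with \eqref{Zn}: select particle $i$ with probability $q_i/N$ and rotate it to the origin.

A word is \emph{rooted} by laying its cells consecutively along $\R$, closed on the left, with $0$ in cell $0$. Define
\[
Y(s)=x_i\quad\text{for $s$ in cell $i$},\qquad u(s)=Y(s)-s.
\]
Thus $u$ has period $N$, and each gap is the jump of $Y$ at an endpoint of a cell. To a \emph{pair} $(s,s+t)$ with $t>0$ we attach the quantities
\[
D=Y(s+t)-Y(s),\qquad\delta=D-t,\qquad\Gamma=1+\frac{1+t}D\mathbf 1_{D>0}.
\]
Let $P_\eta(s)=\eta/(\pi(s^2+\eta^2))$ and $Q_\eta=\partial_\eta P_\eta$. For $\im z=\eta>0$ let
\[
G(z)=\sum_{i\in\Z}\frac{q_i}{x_i-z},
\]
summed symmetrically. Fix a smooth nonincreasing function $\theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

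We give configurations the law $Z(w)^{-1}e^{-bH-U}dx$. The notation $\|\cdot\|_p$ refers to moments of random variables, and $\|\cdot\|_{L^p}$ to Lebesgue measure. Constants $C,c$ may depend on $b$, $\Phi$, $p$, the charges, and a lower bound $q_-$ for the cell lengths. They do not otherwise depend on the word. Put $\gamma=bq_-^2$ and $\nu'=1+\frac12\min(1,\gamma)$.

\begin{lem}\label{apriori}
For every rooted word and every $p<\infty$,
\begin{enumerate}
\item[(i)] $\|G(z)-\ii\pi\|_p\le C/\eta$ for $\eta\ge1$;
\item[(ii)] $\|u(s+t)-u(s)\|_p\le C\log(2+t)$ for $t>0$;
\item[(iii)] $\|(Q_\eta*u)(s)\|_p\le C/\eta$ for $\eta>0$;
\item[(iv)] $\|1/g_i\|_{\nu'}\le C$, and $\|\Gamma\|_{\nu'}\le C$ for every pair.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $V(x)=\frac\pi N\cot\frac{\pi(x-z)}N$, so that $G=\sum_{i=0}^{n-1}q_iV(x_i)$. Partial fractions give
\[
|V'|\le\eta^{-1}\im V,\qquad\int_0^N|V'|\le\pi/\eta.
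\]
Let $\mathcal D=\sum_{i=1}^{n-1}(V(x_i)-V(0))\partial_i$ and $F=G^2+\pi^2$. The addition formula for the cotangent yields
\[
\mathcal DH=\tfrac12F+\tfrac12\sum_iq_i^2V'(x_i).
\]
Put $M=(1+|G|)/\eta$. The last sum, the divergence of $\mathcal D$, and $\mathcal DU$ are all $O(M)$. Also $|\mathcal DG|\le\pi|G|/\eta^2$, so $\mathcal DF=O(M^2)$.

The density vanishes on the boundary of the simplex and has integrable gradient. Integrating by parts against $\bar F|F|^{p-2}$, with $p\ge4$ even, we obtain
\[
\E|F|^p\le C\,\E\big[|F|^{p-1}M+|F|^{p-2}M^2\big].
\]
Hence $\|F\|_p\le C\|M\|_p\le C(1+\|F\|_p^{1/2})/\eta$, and so $\|F\|_p\le C/\eta$. Since $|G+\ii\pi|\ge\pi$, this proves (i).

(ii) Let $\mu$ have mass $q_i$ at $x_i$ for each $i\in\Z$. By (i), $\|\mu([x,x+1])\|_p\le C$ for all $x$. For $x\ge2$, moving the contour up to height $x$ gives
\[
\Big\|\int_0^x(G(y+\ii)-\ii\pi)\,dy\Big\|_p\le C\log x.
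\]
The imaginary part of this integral is $\pi\big(\int P_1*\mathbf 1_{(0,x]}\,d\mu-x\big)$. At distance $d$ from $\{0,x\}$, the functions $P_1*\mathbf 1_{(0,x]}$ and $\mathbf 1_{(0,x]}$ differ by at most $C\min\big((1+d)^{-1},x(1+d)^{-2}\big)$. Therefore
\[
\|\mu((0,x])-x\|_p\le C\log(2+x)\qquad(x>0).
\]
By moving the root we may take $s=0$. If $u(t)>y$ then $\mu((0,t+y])\le t$, and if $u(t)<-y$ then $\mu((0,t-y])\ge t-q_+$. Thus $\PP(|u(t)|>y)\le C_ky^{-k}\log^k(2+t+y)$ for $y\ge2q_+$ and every $k$. This gives (ii).

(iii) Again take $s=0$. For $\eta\le1$, use (ii) and $\int Q_\eta=0$. For $\eta\ge1$ and $z=\ii\eta$, we have $Q_\eta(t)=\pi^{-1}\mathrm{Re}\,(t-z)^{-2}$ and
\[
G(z)-\ii\pi=-\int\frac{u(t)\,dt}{(t-z)^2}+\int\frac{u(t)^2\,dt}{(t-z)^2(Y(t)-z)}.
\]
By (ii) the last integral has norm at most $C\eta^{-2}\log^2(2+\eta)$. Now apply (i).

(iv) By cyclic invariance it is enough to treat $g_1=x_1$. Use the vector field $\mathcal D=\sum_{i=1}^{n-1}\theta(x_i)\partial_i$. There are $O(|G(\ii)|)$ particles in $(-3,3)$. Consider the contribution to $-b\mathcal DH$ of a particle $x_i\in(0,2)$, with positions taken modulo $N$.
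\begin{itemize}
\item A partner in $(0,3)$ contributes at least $-C$.
\item A partner in $(-3,0]$ contributes a nonnegative amount. The two particles $x_1,x_0$ contribute at least $\gamma\theta(x_1)/x_1-C$.
\item The remaining partners together contribute $O(|G(\ii)|)$. Indeed, replacing $x_i$ by $z=\ii$ in $\frac\pi N\cot\frac{\pi(x_j-x_i)}N$ makes an error $O(\im V(x_j))$.
\end{itemize}
The divergence is $O(|G(\ii)|)$ and $\mathcal DU=O(1)$. Integrate by parts against $x_1^{1-\nu'}$. This is allowed, and $\E x_1^{-\nu'}$ is finite, because $\nu'-1\le\gamma/2$. We find
\[
\tfrac\gamma2\,\E\big[\theta(x_1)x_1^{-\nu'}\big]\le C\,\E\big[(1+|G(\ii)|)^2x_1^{1-\nu'}\big]\le C\big(\E x_1^{-\nu'}\big)^{1-1/\nu'}.
\]
Hence $\E x_1^{-\nu'}\le C$. Finally, a positive $D$ is a sum of $k\ge c(1+t)$ gaps, and $k/D$ is at most the average of their reciprocals.
\end{proof}

Next we express the energy in the charge coordinate. Let $\log^*D=\log D$ for $D>0$, and $\log^*0=0$. Then
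\begin{equation}\label{HW}
H=\int_0^N\!\!\int_0^\infty W(t,D)\,dt\,ds,\qquad W(t,D)=\log t-\log^*D+\frac\delta t\mathbf 1_{t\ge1}.
\end{equation}
To see this, put $d_N(x)=|\frac N\pi\sin\frac{\pi x}N|$. The mean of $\log d_N$ is $\log(N/2\pi)$, so
\[
H=\frac12\iint\big[\log d_N(s-s')-\log^*d_N(Y(s)-Y(s'))\big]\,ds\,ds',
\]
where both variables run over cells $0,\dots,n-1$. The product formula for the sine unfolds $s'$ to the whole line. Since $u$ is bounded, this gives
\[
H=\lim_{L\to\infty}\int_0^N\!\!\int_0^L(\log t-\log^*D)\,dt\,ds.
\]
The last term of $W$ may be added because $\int_0^N\delta\,ds=0$ for every $t$.

For $t\ge1$ and $D>0$ we have $W=\phi(\delta/t)$, where $0\le\phi(y)=y-\log(1+y)\le y^2/(1+y)$. Hence, in all cases,
\begin{equation}\label{Wbound}
|W|\le C(1+t)^{-2}(1+|\delta|)^2\,\Gamma+|\log t|\mathbf 1_{t<1}.
\end{equation}

\begin{lem}\label{insert}
If $\hat w$ is obtained from $w$ by inserting or deleting one cell, and all cell lengths are at least $q_-$, then $|\log Z(\hat w)-\log Z(w)|\le C$.
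\end{lem}

\begin{proof}
By symmetry it suffices to show $Z(\hat w)\ge cZ(w)$. Put $q=|\hat w|-|w|$. Choose a block of boundedly many cells of $w$, of total length at least $q_++1$, around the site of the change. Let $L$ be the distance between the two particles bordering the block. By Lemma~\ref{apriori}(ii), the block can be chosen so that $q_++1\le L\le C$ with probability at least $3/4$.

On this event, form configurations of $\hat w$ as follows. Between the bordering particles choose any gaps with sum $L+q$, each larger than a small fixed constant. Keep all other gaps. The set of choices has volume at least $c$.

We compare energies using \eqref{HW}. Outside the block $u$ is unchanged up to an additive constant, and inside it has bounded oscillation. Thus the bounds (ii) and (iv) hold for the new configurations, with the supremum over choices inside the norm. By \eqref{Wbound}, pairs with an endpoint in a copy of the block contribute $O(1)$ in expectation, both before and after the change.

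Any other pair encloses some number $j\ge0$ of copies of the block. Its $\delta$ is unchanged, while $t$ and $D$ increase by $jq$, which alters each by a bounded factor. Since $|\partial_t\phi(\delta/t)|=\delta^2/(t^2D)$, the change in $W$ is at most $Cj\delta^2\Gamma/(1+t)^3$. As $\int_0^Nj\,ds\le t$, these changes also have bounded expected total. The change in $U$ is bounded.

So, on an event of probability at least $1/2$, every choice increases $bH+U$ by at most $C$. Given the outside gaps, the old inside gaps range over a set of volume at most $C$. Integrating over the outside gaps proves the lemma.
\end{proof}

\subsection{The Exchange Lemma}\label{sec:ex}

Let $w_1,w_2$ be rooted proper words, of lengths $N_1,N_2$. Attach each letter to the left endpoint of its cell. Exchange the endpoints lying in $(0,T)$, together with their letters, between the two words, and extend periodically. This gives words $\tilde w_1,\tilde w_2$, again of lengths $N_1,N_2$. Only the cells containing $0$ and $T$ can be improper.

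\begin{lem}\label{exchange}
Let $\eps>0$, $T\ge T_0(\eps)$ and $N_1,N_2\ge N_0(T,\eps)$. Root any two proper words of these lengths at independent uniform points of their periods. Then with probability at least $1-\eps$,
\[
Z(\tilde w_1)Z(\tilde w_2)\ge T^{-1/2}Z(w_1)Z(w_2).
\]
\end{lem}

\begin{proof}
Take independent configurations $Y_1,Y_2$. Because the roots are uniform, the cells and the increments of $u_1,u_2$ are jointly stationary. We use stationarity only in \eqref{sqrtlog} and in Step 5; all other estimates hold conditionally on the roots. Take $q_-=\min q(a)$ and fix $1<\nu<\nu'$.

\medskip\noindent\emph{Step 1: Splitting the energy.}
For $t\ge0$ define
\begin{gather*}
\alpha(t)=\frac1\pi\int_0^1e^{-yt}\sqrt{\frac y{1-y}}\,dy,\qquad
\kappa(t)=\frac1\pi\int_0^1e^{-yt}\sqrt{\frac{1-y}y}\,dy,\\
J(t)=\int_0^1\frac{ye^{-yt}}{\sqrt{1-y^2}}\,dy,
\end{gather*}
and let $\alpha,\kappa$ vanish for $t<0$. On $(0,\infty)$ these functions are bounded and completely monotone, with
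\[
|\alpha^{(j)}|\le C_j(1+t)^{-3/2-j},\quad|\kappa^{(j)}|\le C_j(1+t)^{-1/2-j},\quad J=t^{-2}+O(t^{-4}).
\]
The Laplace transforms of $\alpha$ and $\kappa$ are $1-\sqrt{z/(1+z)}$ and $\sqrt{(1+z)/z}-1$. So $\alpha$ is a probability density, and the operator $A=I-\alpha*$ has convolution inverse $I+\kappa*$. Moreover $2\int_0^\infty J(t)(1-\cos kt)\,dt=\pi|k|/\sqrt{1+k^2}$. Comparing symbols gives
\begin{equation}\label{factor}
\Lambda=\pi A^*A,\qquad\text{where}\quad\Lambda u(s)=\int_\R J(|t|)\big(u(s)-u(s+t)\big)\,dt.
\end{equation}
For periodic $u$ let $\mathcal E(u)=\int_0^Nu\Lambda u\ge0$. Then \eqref{HW} becomes
\[
H=\tfrac12\mathcal E(u)+\int_0^N\!\!\int_0^\infty S(t,D)\,dt\,ds,\qquad S=W-\tfrac12J(t)\delta^2.
\]

The remainder $S$ has short range:
\begin{align}
|S|&\le C(1+t)^{-3}(1+|\delta|)^3\,\Gamma+|\log t|\mathbf 1_{t<1},\label{S0}\\
|\partial_DS|&\le C(1+t)^{-3}(1+|\delta|)^2\,\Gamma\qquad(D>0).\label{S1}
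\end{align}
For $t\ge1$ and $D>0$ these follow from $S(t,t)=0$ and
\[
\partial_DS=-\frac{\delta^2}{t^2D}+(t^{-2}-J)\delta.
\]
In the other cases $t$ is bounded and the estimates are immediate. Furthermore, if $D>0$ and $|y|\le D/2$, then
\begin{equation}\label{S2}
S(t,D+y)-S(t,D)-y\,\partial_DS(t,D)\le C\frac{(1+|\delta|+|y|)^3}{(1+t)^3}\,\Gamma^\nu|y|^\nu.
\end{equation}
When $t\ge1$ and $D\ge t/2$, this follows from $\partial_D^2S=D^{-2}-J$. Otherwise $1+t\le C(1+|\delta|)$, and the left side is at most $\phi(y/D)\le C|y/D|^\nu$.

\medskip\noindent\emph{Step 2: The innovations.}
Put $v=u_1-u_2$ and $\xi=Av$. We claim that
\begin{equation}\label{xi}
\|\xi(s)\|_p\le C,\qquad\Big\|\int_s^{s+t}\xi\Big\|_p\le C\sqrt t.
\end{equation}
The first bound follows from Lemma~\ref{apriori}(ii). For the second, take $s=0$ and let $\bar\alpha(x)=\mathbf 1_{x\ge0}\int_x^\infty\alpha$. Then $\int_0^t\xi=\int\varphi v$, where $\varphi(x)=\bar\alpha(t-x)-\bar\alpha(-x)$.

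Since $\bar\alpha$ is decreasing on $(0,\infty)$, we have $\|\bar\alpha(\cdot+x)-\bar\alpha\|_{L^1}=2\int_0^{|x|}\bar\alpha\le C\sqrt{|x|}$. The kernels $Q_\eta$ and $Q_\eta'$ have mean zero, so their convolutions with $\bar\alpha$ have $L^1$ norms $O(\eta^{-1/2})$ and $O(\eta^{-3/2})$. Consequently
\[
\|Q_\eta*\varphi\|_{L^1}\le C\min(\eta^{-1/2},t\eta^{-3/2}).
\]
The integral $4\int_0^\infty\eta\,Q_\eta*Q_\eta*\varphi\,d\eta$ therefore converges in $L^1$, and Fourier transformation shows that it equals $\varphi$. Lemma~\ref{apriori}(iii) now gives
\[
\Big\|\int\varphi v\Big\|_p\le C\int_0^\infty\|Q_\eta*\varphi\|_{L^1}\,d\eta\le C\sqrt t.
\]

\medskip\noindent\emph{Step 3: The change of variables.}
By \eqref{factor}, exchanging $Au_1$ and $Au_2$ on $(0,T)$ would preserve the total quadratic energy. We approximate this exchange by a map of configurations. Let $\chi=\mathbf 1_{[0,T)}$ and $\kappa_T(t)=\kappa(t)\theta(t/T^2)$, and put
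\[
h_0=\chi\xi+\kappa_T*(\chi\xi).
\]
This function is supported in $[0,T+2T^2]$. It jumps by $\xi(0)$ at $0$ and by $-\xi(T)$ at $T$. Let $\kappa'$ denote the derivative on $(0,\infty)$, which is integrable. The inversion formula for $A$ gives $dv=d\xi+(\kappa(0)\xi+\kappa'*\xi)\,ds$. Hence, away from $0$ and $T$,
\[
dh_0=\chi\,dv-\sigma_0\,ds,\qquad
\sigma_0(s)=\begin{cases}0,&s<0,\\ \int_{-\infty}^0\kappa'(s-t)\xi(t)\,dt,&0<s<T,\\ -\int_0^T\kappa_T'(s-t)\xi(t)\,dt,&s>T.\end{cases}
\]
Integrating by parts and using \eqref{xi}, we get for $j=0,1$
\begin{equation}\label{sigma}
\begin{aligned}
\|\sigma_0^{(j)}(s)\|_p&\le C(1+s)^{-1-j}&&(0<s<T),\\
\|\sigma_0^{(j)}(T+s)\|_p&\le C(1+s)^{-1-j}\min(1,\sqrt{T/s})&&(s>0).
\end{aligned}
\end{equation}

After averaging over the roots there is also cancellation between scales. For $z\in\{0,T\}$ and $1\le s<s'\le T$,
\begin{equation}\label{sqrtlog}
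\Big\|\int_{z+s}^{z+s'}\sigma_0\Big\|_2^2\le C\big(1+\log(s'/s)\big).
\end{equation}
Indeed, the integral is $\pm\int_0^\infty\varphi(t)\xi(z-t)\,dt$, where now $\varphi(t)=\kappa(s+t)-\kappa(s'+t)$, cut off at $t=T$ if $z=T$. This function is nonnegative and decreasing, so $|\hat\varphi(k)|\le3\int_0^{1/|k|}\varphi$. By \eqref{xi}, the (uncentered) spectral measure of $\xi$ gives $[-k,k]$ mass at most $Ck$. Using Hardy's inequality, the left side of \eqref{sqrtlog} is thus at most
\[
C\int_0^\infty\Big(\int_0^{1/k}\varphi\Big)^2dk\le C\|\varphi\|_{L^2}^2.
\]
Since $\varphi(t)\le C\min\big((s+t)^{-1/2},s't^{-3/2}\big)$, the bound \eqref{sqrtlog} follows.

We now spread out the two jumps. Let $K$ be large and $T>K$. Put $\sigma=\sigma_0$, except that on $(0,K)$ and $(T,T+K)$ the function $\sigma$ takes the respective constant values
\[
\frac1K\Big(\int_0^K\sigma_0-\xi(0)\Big),\qquad\frac1K\Big(\int_T^{T+K}\sigma_0+\xi(T)\Big).
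\]
These have norm $O(K^{-1}\log K)$. The function $h(s)=\int_0^s(\chi\,dv-\sigma\,dt)$ agrees with $h_0$ outside the two intervals.

Write $s^\flat$ for the left endpoint of the cell containing $s$, in the word under consideration. On one period of $\tilde w_1$ and $\tilde w_2$ respectively, starting with cell $0$, define
\[
\tilde Y_1(s)=(Y_1-h)(s^\flat),\qquad\tilde Y_2(s)=(Y_2+h)(s^\flat).
\]
In other words, each gap follows its endpoint into a new word, and is changed by $\pm\int\sigma$ over the preceding cell.

Let $\mathcal G$ be the event that no gap changes by more than half its size. On $\mathcal G$, both $\tilde Y_j$ are configurations. Apply Markov's inequality with exponent $\nu$ to each relative change. H\"older's inequality and Lemma~\ref{apriori}(iv) give, for large $p$,
\[
\PP(\mathcal G^c)\le C\int\|\sigma(s)\|_p^\nu\,ds\le CK^{1-\nu}\log^\nu K.
\]
Fix $K$ so that this is at most $\eps/4$. Constants may now depend on $K$, but not on $T$.

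The map is affine in the particle positions. A particle whose cell starts at $s\in(0,T)$ is displaced by $\pm\int_0^s\sigma$, which depends only on the restriction of $v$ to $(-\infty,0]$. A particle whose cell starts at $s>T$ is displaced by $\pm h(s)$, which depends only on the restriction of $v$ to $(-\infty,T]$ and vanishes for $s>T+2T^2$. So the Jacobian matrix of the moving particles is block triangular with identity diagonal blocks, apart from dependence through their periodic images.

For fixed $T$ this matrix has bounded size and entries. Since $\alpha$ and $\kappa'$ are integrable, the contribution of the periodic images tends uniformly to zero as $N_1,N_2\to\infty$. We may therefore assume that the map is injective, with Jacobian at least $1/2$.

\medskip\noindent\emph{Step 4: The change in energy.}
Let $d(s)=1+\operatorname{dist}(s,\{0,T\})$ and $\bar\sigma=d^{-1}\min(1,\sqrt{T/d})$. Then $\|\sigma(s)\|_p\le C\bar\sigma(s)$, and for every interval $I$,
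\[
\int\bar\sigma\le C\log T,\qquad\int\bar\sigma^\nu\le C,\qquad\int_I\bar\sigma\le C\log(2+|I|).
\]
An increment of $\tilde u_j$ over at most one period is a sum of at most three old increments and an integral of $\pm\sigma$. So $\tilde u_j$ obeys Lemma~\ref{apriori}(ii). On $\mathcal G$ the new configurations also obey (iv).

Put $\hat\sigma=(1-2\chi)\sigma$. Call a term \emph{negligible} if on $\mathcal G$ it is bounded above by a nonnegative variable of expectation $O(1)$. Call it \emph{linear} if it equals $\int\hat\sigma\tau$ for a stationary process $\tau$ with $\|\tau(0)\|_\nu\le C$. Let $\Upsilon$ be the change in $bH+U$, summed over the two systems. We show in four parts that $\Upsilon$ is a sum of negligible and linear terms.

\smallskip\emph{(a) The quadratic part.}
Periodize $h$ with the appropriate period. The quantity
\[
\tfrac12\big[\mathcal E(u_1-h)+\mathcal E(u_2+h)-\mathcal E(u_1)-\mathcal E(u_2)\big]
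\]
equals $\int_\R h\Lambda(h-v)$, up to an error $O(\|h\|_{L^1}^2/\min N_j^2)$ which is negligible for large $N_j$. Write $Ah=\chi\xi+\psi$. By \eqref{factor} and $\chi(\chi-1)=0$,
\begin{equation}\label{cancel}
\int h\Lambda(h-v)=\pi\int\psi^2+\pi\int(2\chi-1)\psi\xi.
\end{equation}
Here $\psi=A(h-h_0)+\omega*(\chi\xi)$, with $\omega=A(\kappa_T-\kappa)$. The first summand has norm $O(d(s)^{-3/2})$ at $s$, so its contribution is negligible.

The deterministic function $\omega$ vanishes for $s\le T^2$, and
\[
|\omega^{(j)}(s)|\le CTs^{-3/2-j}\qquad(j=0,1).
\]
For $s\le4T^2$ this follows from $\omega=\bar\alpha*(\kappa_T-\kappa)'$, and for larger $s$ from $\omega=-\alpha-\alpha*\kappa_T$. Thus $\|\omega\|_{L^2}\le C/T$. By \eqref{xi} and integration by parts, also $\|\int\omega(s)\xi(s+t)\,ds\|_2\le C/T$ for each $t$. Integrating against $\xi(t)$ over $(0,T)$ shows that the second summand contributes negligibly to both integrals in \eqref{cancel}.

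\smallskip\emph{(b) Rounding to cells.}
We have $u_1-h=\tilde u_1+e_1$ and $u_2+h=\tilde u_2-e_2$, where $e_j(s)=\int_{s^\flat}^s\sigma$ is formed with the cells of $\tilde w_j$. Since $\mathcal E\ge0$, passing to $\tilde u_1,\tilde u_2$ raises the quadratic energy by at most
\[
-\int e_1\Lambda\tilde u_1+\int e_2\Lambda\tilde u_2.
\]
Points with bounded $d(s)$ contribute negligibly. At other points, the increments of $\tilde u_j$ over distances $t\le d(s)/2$ agree with those of the old configuration from which this stretch came, up to an error of norm $C(1+t)/d(s)$. For larger distances we use (ii). Thus replacing $\Lambda\tilde u_j(s)$ by its old counterpart makes an error of norm $Cd^{-1}\log(1+d)$.

As $\|e_j(s)\|_p\le C/d(s)$, this replacement is negligible. By Fubini's theorem, what remains is, up to negligible terms, the linear term
\[
-\int\hat\sigma(\tau_1-\tau_2),
\]
where $\tau_j(s)$ is the integral of $\Lambda u_j$ from $s$ to the right endpoint of its cell in $w_j$.

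\smallskip\emph{(c) The short-range part.}
Call a pair \emph{cut} if $[s-q_+,s+t]$ meets $\{0,T\}+N_j\Z$. For each $t$, such $s$ have measure $O(1+t)$ per period. By \eqref{S0}, cut pairs contribute negligibly in all four configurations.

The uncut pairs of the two new configurations correspond bijectively to those of the two old ones. For an uncut pair of $Y_1$ in $(0,N_1)$, the value $D$ becomes $D+y$, where
\[
y=\int_{s^\flat}^{(s+t)^\flat}\hat\sigma.
\]
For $Y_2$ the sign is reversed. On $\mathcal G$ we have $|y|\le D/2$. By \eqref{S2} and H\"older's inequality, the Taylor remainders are bounded above by a variable of expectation at most
\[
C\iint\frac{\log^3(2+t)}{(1+t)^3}\Big(\int_{s-q_+}^{s+t}\bar\sigma\Big)^\nu ds\,dt
\le C\int\bar\sigma^\nu\int_0^\infty\frac{\log^3(2+t)}{(1+t)^{3-\nu}}\,dt\le C.
\]
In the first-order term $\iint y\,\partial_DS$, extend the integration to all pairs on the line. An added pair with $y\ne0$ is cut at $0$, $T$ or $N_j$, so by \eqref{S1} the addition is negligible. The result is $\int\hat\sigma(\tau_1-\tau_2)$, where now
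\[
\tau_j(x)=\iint_{s^\flat<x<(s+t)^\flat}\partial_DS\,ds\,dt
\]
is computed from $Y_j$. This process is stationary, and $\|\tau_j(0)\|_\nu\le C$ by \eqref{S1}.

\smallskip\emph{(d) The term $U$.}
The summands near $0$ and $T$ contribute $O(1)$. Taylor expansion of the others gives a negligible remainder $O(\int\sigma^2)$ and a linear term. In that term $\tau_j$ equals $\partial U/\partial g_i$ on cell $i-1$ of $w_j$, and so is bounded.

\medskip\noindent\emph{Step 5: Linear terms are $o(\log T)$.}
Outside $[K,T]\cup[T+K,2T]$, the integral of $\bar\sigma$ over $(0,\infty)$ is bounded. The two intervals are treated identically, using \eqref{sigma} and \eqref{sqrtlog}, so we estimate $\int_K^T\sigma\tau$.

First suppose $|\tau|\le M$. Let $B=\sqrt{\log T}$, and divide $[K,T]$ into $O(B)$ intervals at the points $s_j=\min(Ke^{jB},T)$. Put
\[
\bar\tau(s)=\frac1s\int_0^s\tau,\qquad\Omega_j=\sup_{s_j\le s\le s_{j+1}}\|\bar\tau(s)-\bar\tau(s_j)\|_2.
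\]
The spectral multiplier of $\bar\tau(s)$ is $(e^{\ii ks}-1)/(\ii ks)$. Its oscillation on $[s_j,s_{j+1}]$ is at most $C\min\big(1,|k|s_{j+1},1/(|k|s_j)\big)$. The squares of these bounds have sum $O(1)$, uniformly in $k$. Hence
\begin{equation}\label{osc}
\sum_j\Omega_j^2\le CM^2.
\end{equation}

On $[s_j,s_{j+1}]$ write $\tau=\bar\tau(s_j)+(\tau-\bar\tau(s_j))$. For the first part use \eqref{sqrtlog}. The second part has primitive $s(\bar\tau(s)-\bar\tau(s_j))$, so we integrate by parts and use \eqref{sigma}. This gives
\[
\E\Big|\int_{s_j}^{s_{j+1}}\sigma\tau\Big|\le CM\sqrt B+CB\Omega_j.
\]
By \eqref{osc} and Cauchy--Schwarz, the sum over $j$ is at most $CMB^{3/2}$.

For general $\tau$ we have $\|\tau\mathbf 1_{|\tau|>M}\|_{(1+\nu)/2}\le CM^{-c}$. So every linear term satisfies
\[
\E\Big|\int\hat\sigma\tau\Big|\le C+CM(\log T)^{3/4}+CM^{-c}\log T.
\]
With $M=(\log T)^{1/8}$ this is $o(\log T)$, uniformly in the words.

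\medskip\noindent\emph{Conclusion.}
For large $T$, the event $\mathcal G\cap\{\Upsilon\le\frac14\log T\}$ has probability at least $1-\eps/2$. For a set of roots of probability at least $1-\eps$, its conditional probability is then at least $1/2$. For these roots the change of variables gives
\[
Z(\tilde w_1)Z(\tilde w_2)\ge\tfrac14T^{-1/4}Z(w_1)Z(w_2),
\]
which proves the lemma.
\end{proof}

\subsection{Exclusion of Interfaces}

For real $N$ and $\lambda\in\R^\A$, give each proper word with $N-q_+<|w|\le N$ the weight
\[
q_0Z(w)\exp\Big(\sum_i\lambda_{a_i}q_i\Big).
\]
Denote the total weight by $e^{N\Pi_N(\lambda)}$. Normalizing the weights, and placing the root uniformly in cell $0$, gives a translation invariant law $\PP_{N,\lambda}$ on rooted words.

Fix a subset of $\A$, and let $\iota(s)$ be the indicator that the letter at $s$ belongs to it. Consider the events
\begin{align*}
\mathcal L&=\Big\{\int_{-t}^0\iota\le(m-\eps)t\ \text{ for }0\le t\le T\Big\},\\
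\mathcal R&=\Big\{\int_0^t\iota\ge(m+\eps)t\ \text{ for }0\le t\le T\Big\}.
\end{align*}

\begin{lem}\label{interface}
Given $\eps>0$ and a bounded set of parameters $\lambda$, there are $T$ and $N_0$ such that
\[
\min\big(\PP_{N_1,\lambda}(\mathcal L),\PP_{N_2,\lambda}(\mathcal R)\big)<\eps
\]
for all these $\lambda$, all $m\in[0,1]$ and all $N_1,N_2\ge N_0$.
\end{lem}

\begin{proof}
Suppose both probabilities are at least $\eps$, and sample $w_1,w_2$ independently. Constants in this proof may depend on $\eps$ and the bound on $\lambda$, but not on $T$. Given the cyclic words, the roots are uniform, so Lemma~\ref{exchange} applies with $\eps^2/4$ in place of $\eps$. For a small constant $c$, with probability at least $\eps^2/2$ all of the following hold:
\begin{itemize}
\item $w_1\in\mathcal L$ and $w_2\in\mathcal R$;
\item neither word has an endpoint within $c$ of $0$ or $T$;
\item the inequality of Lemma~\ref{exchange} is satisfied.
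\end{itemize}
For each pair of words for which this happens, fix one such choice of roots in their cells $0$.

The cells of $\tilde w_j$ have lengths bounded below. Reset the two improper cells to their proper lengths. Then insert or delete boundedly many letters just after the exchanged block, to return the total length to $(N_j-q_+,N_j]$. Call the result $\hat w_j$. The exchange preserves the combined population, and each repair costs a bounded factor by Lemma~\ref{insert}. Hence the product of the weights of $\hat w_1,\hat w_2$ is at least $cT^{-1/2}$ times that of $w_1,w_2$.

The map $(w_1,w_2)\mapsto(\hat w_1,\hat w_2)$ has bounded multiplicity. Indeed, each exchanged block begins at cell $1$ and has length $T+O(1)$, and there are boundedly many possible repairs.

Wherever the root is placed in its cell $0$, the word $\hat w_1$ belongs to
\[
\mathcal I=\Big\{\int_{-t}^0\iota\le(m-\eps)t+C,\ \int_0^t\iota\ge(m+\eps)t-C\ \text{ for }0\le t\le T\Big\}.
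\]
Summing the weights gives $\PP_{N_1,\lambda}(\mathcal I)\ge cT^{-1/2}$.

Now suppose a word satisfies $\mathcal I$ at two roots $s$ and $s+t$, with $t\le T$. The two resulting bounds on $\int_s^{s+t}\iota$ force $t\le C/\eps$. So such roots have measure at most $C/\eps$ in any interval of length $T$. Stationarity gives $\PP_{N_1,\lambda}(\mathcal I)\le C/(\eps T)$, a contradiction for large $T$.
\end{proof}

To apply the lemma we use a form of the rising sun inequality. Let $\iota$ be any stationary process with values in $[0,1]$, and let $\bar\iota$ be its Birkhoff average. If $m\pm\eps\in[0,1]$, then for every $T$,
\begin{equation}\label{sun}
\PP(\mathcal R)\ge\E(\bar\iota-m-\eps)_+,\qquad\PP(\mathcal L)\ge\E(m-\eps-\bar\iota)_+.
\end{equation}
To prove this, put $I(t)=\int_0^t(\iota-m-\eps)$ and suppose $\bar\iota>m+\eps$. The function $s\mapsto\inf_{t\ge s}I(t)$ is $1$-Lipschitz and grows at rate $\bar\iota-m-\eps$. It is locally constant wherever it differs from $I(s)$. So it equals $I(s)$ on a set of lower density at least $\bar\iota-m-\eps$, and $\mathcal R$ holds at every root in that set. Fatou's lemma gives the first inequality. For the second, apply the first to $1-\iota(-s)$.

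\subsection{The Proof of Theorem~\ref{free}}

We need the following statement for general $\Phi$.

\begin{prop}\label{convex}
There is a continuous, strictly convex function $f_\Phi$ on $\Delta$ such that
\[
\frac1N\log\mathcal Z_\n=\Pi_N(0)-f_\Phi(\rho(\n))+o(1)\qquad(N\to\infty),
\]
uniformly over populations with total charge in $(N-q_+,N]$.
\end{prop}

\begin{proof}
Let $\iota$ be the indicator of the letter $a$. Then
\[
\partial_a\Pi_N(\lambda)=\E_{N,\lambda}\iota(0)+O(1/N).
\]
Suppose $\E_{N_2,\lambda}\iota(0)-\E_{N_1,\lambda}\iota(0)\ge4\eps$, and let $m$ be the midpoint of these two means. By \eqref{sun}, both probabilities in Lemma~\ref{interface} are at least $\eps$. This is impossible for large $N_1,N_2$. Hence $\nabla\Pi_N$ converges locally uniformly, and $\Pi_N(\lambda)-\Pi_N(0)$ tends to a continuously differentiable function $\Pi(\lambda)$.

By \eqref{Zsum}, the quotient of $\mathcal Z_\n$ by $n!/\prod n_a!$ is the mean of $q_0Z(w)$ over a uniform arrangement of the letters. Inserting a letter in a uniform slot produces another uniform arrangement. By Lemma~\ref{insert}, the logarithm of this quotient is therefore Lipschitz in $\n$.

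It follows from Stirling's formula that the quantities $\Pi_N(0)-N^{-1}\log\mathcal Z_\n$ are asymptotically equicontinuous in $\rho(\n)$. Their minimum tends to zero, since there are only polynomially many populations. The available compositions become dense in $\Delta$. So every sequence $N\to\infty$ has a subsequence along which these quantities converge uniformly to a continuous function $f_\Phi$, and
\[
\Pi(\lambda)=\max_{\rho\in\Delta}\big(\lambda\cdot\rho-f_\Phi(\rho)\big).
\]

The same identity holds for the convex envelope of $f_\Phi$. In either case every maximizer is a subgradient of $\Pi$, so the unique maximizer is $\nabla\Pi(\lambda)$. At an interior point $\rho$ the envelope has a supporting plane, with some slope $\lambda$. Then $\rho=\nabla\Pi(\lambda)$, so $f_\Phi$ equals its envelope at $\rho$, and the plane touches nowhere else.

Thus $f_\Phi$ is strictly convex in the interior of $\Delta$, where it is the Legendre transform of $\Pi$. By continuity it is convex on $\Delta$ and independent of the subsequence. The same argument for subsets of $\A$ gives strict convexity in the relative interior of every face. Every open segment lies in one of these, so $f_\Phi$ is strictly convex on $\Delta$.
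\end{proof}

Now take $\Phi=0$. For $n$ particles of a single species, with $\beta=bq(a)^2$, Dyson's integral \cite[Ch.~4]{Fbook} gives
\[
Z_\n=\frac{(2\pi)^n\,\Gamma(1+\beta n/2)}{n!\,\Gamma(1+\beta/2)^n},
\]
where here $\Gamma$ is the gamma function. By \eqref{Zn} and Stirling's formula, $N^{-1}\log\mathcal Z_\n$ converges for these populations. Hence $\Pi_N(0)$ converges, and Theorem~\ref{free} follows from Proposition~\ref{convex}.

To prove Corollary~\ref{conc}, note that a population has weight
\[
\exp\big(N[\lambda\cdot\rho(\n)-f(\rho(\n))+o(1)]\big),
\]
uniformly in $\n$. There are polynomially many populations of total charge $N$. Their compositions become dense in $\Delta$, because the charges have greatest common divisor one. The corollary follows from the uniqueness of the maximizer. \qed

\subsection{The Proof of Theorem~\ref{main}}

\noindent\emph{Convergence in law.}
Take $\Phi=0$, and choose a proper word of population $\n$ with weight $q_0Z(w)$. Let $\mathbb Q_\n$ be the resulting law of the sequence $(a_i,g_i)_{i\in\Z}$. This is the ensemble seen from a particle selected in proportion to its charge.

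Let $F$ be a function of $(a_j,g_j)_{|j|\le k_0}$, with values in $[1/3,2/3]$ and two bounded continuous derivatives. Let $F_i$ be its shift to particle $i$. Given the configuration, independently mark particle $i$ with $1$ or $0$, with probabilities $F_i$ and $1-F_i$. The marked system is again of our type. Its alphabet is $\A\times\{0,1\}$, and $\Phi$ equals $-\log F$ or $-\log(1-F)$ according to the central mark.

A marked population projecting to $\n$ has probability proportional to its partition function \eqref{Zsum}. By Proposition~\ref{convex}, the marked composition converges in probability to the unique minimizer of $f_\Phi$ among compositions projecting to $\rho$. But $\mathbb Q_\n[F]$ is the expected fraction of the charge marked $1$. So $\mathbb Q_\n[F]$ converges, to a limit depending only on $F$ and $\rho$.

By Lemma~\ref{apriori}(ii) and (iv), the laws $\mathbb Q_\n$ are tight on $(\A\times(0,\infty))^\Z$. They therefore converge weakly to a law $\mathbb Q_\rho$. By (ii), $x_j\to\pm\infty$ as $j\to\pm\infty$, almost surely under $\mathbb Q_\rho$.

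If $\Psi$ is a bounded, vaguely continuous function of a marked point set, its mean in the scaled ensemble is
\begin{equation}\label{palm}
\mathbb Q_\n\Big[\frac1{q(a_0)}\int_0^{g_1}\Psi\big(\{(x_j-t,a_j)\}_{j\in\Z}\big)\,dt\Big].
\end{equation}
The expression in brackets is $\mathbb Q_\rho$-almost surely continuous. It is $O(g_1)$, hence uniformly integrable. So the scaled ensemble converges in law to the stationary process $\mathcal P_\rho$ defined by \eqref{palm} with $\mathbb Q_\rho$ in place of $\mathbb Q_\n$.

\medskip\noindent\emph{Correlation functions.}
Lemma~\ref{apriori}(i) remains valid after an independent rotation. So the number of points in a bounded interval has bounded moments of every order, and the correlation measures converge vaguely to those of $\mathcal P_\rho$. It remains to show that the correlation functions are uniformly bounded and equicontinuous.

As a function of one coordinate, the density \eqref{density} is a multiple of
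\[
\Theta(x)=\prod_j\Big|\sin\frac{\pi(x-y_j)}N\Big|^{\gamma_j},\qquad\gamma_j\ge\gamma,\quad\sum_j\gamma_j\le CN.
\]
In the upper half-plane, $\Theta$ is the modulus of a holomorphic function and increases with the imaginary part. Moreover
\[
\log\Theta(x+\ii)=(P_1*\log\Theta)(x)+\frac\pi N\sum_j\gamma_j.
\]
Put $M=(P_1*\Theta)(x)$. Jensen's inequality gives $\Theta\le CM$ on the rectangle $[x-2,x+2]+\ii[0,1]$. If $\eta=|x-x'|^{1/2}\le1/2$, Cauchy's estimate then gives
\[
|\Theta(x+\ii\eta)-\Theta(x'+\ii\eta)|\le C\eta M.
\]

To return to the real axis, write
\[
\frac{\Theta(x+\ii\eta)}{\Theta(x+\ii)}=\prod_j\Big(\frac{t_j+\eta_0}{t_j+1}\Big)^{\gamma_j/2},
\]
where
\[
t_j=\frac{\sin^2(\pi(x-y_j)/N)}{\sinh^2(\pi/N)},\qquad\eta_0=\frac{\sinh^2(\pi\eta/N)}{\sinh^2(\pi/N)}\le\eta^2.
\]
If some $t_j\le\eta$, the product is at most $(2\eta)^{\gamma/2}$. Otherwise, put $\Sigma=\sum\gamma_j/(1+t_j)$. The product is then at most $e^{-\Sigma/4}$, while $1-\Theta(x)/\Theta(x+\ii\eta)\le\eta\Sigma$. In both cases $0\le\Theta(x+\ii\eta)-\Theta(x)\le C\eta^cM$. We conclude that, for $|x-x'|\le1/4$,
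\[
\Theta(x)\le C(P_1*\Theta)(x),\qquad|\Theta(x)-\Theta(x')|\le C|x-x'|^c(P_1*\Theta)(x).
\]

Apply these inequalities in each of $\ell$ coordinates and integrate out the rest. Both $R^\n_{a_1\dots a_\ell}$ and its local H\"older constant are bounded by
\[
C_\ell\int R^\n_{a_1\dots a_\ell}(\mathbf t)\prod_{j=1}^\ell P_1(x_j-t_j)\,d\mathbf t\le C_\ell\,\E\prod_{j=1}^\ell\im G(x_j+\ii)\le C_\ell.
\]
The Arzel\`a--Ascoli theorem completes the proof of part 1.

\medskip\noindent\emph{Continuity.}
Let $\rho^{(j)}\to\rho$. Metrize the two topologies in part 1. Choose populations $\n_j$, with total charge at least $j$, whose composition, scaled law and first $j$ orders of correlation functions are within $1/j$ of those belonging to $\rho^{(j)}$. Part 1, applied to the sequence $\n_j$, gives part 2.

\medskip\noindent\emph{Ergodicity.}
The densities are $\lim n_a/N=\rho_a/q(a)$. By part 1 we may discard the species with $\rho_a=0$, and then choose $\lambda$ with $\rho^\lambda=\rho$. Under $\PP_{N,\lambda}$ the composition converges in probability to $\rho$, so the sequence $(a_i,g_i)$ converges in law to $\mathbb Q_\rho$.

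Add marks using $F$ as above. This produces the law $\PP_{N,\lambda}$ for the marked alphabet, with $\lambda$ independent of the mark. Let $\iota$ be the indicator of mark $1$. Since letters are discrete and the root is uniform in its cell, $\iota$ converges to a stationary process, in total variation on bounded intervals.

Suppose the Birkhoff average $\bar\iota$ of this limit is not almost surely constant. Take $m=\E\bar\iota$ and $\eps$ small. By \eqref{sun}, both $\mathcal L$ and $\mathcal R$ have limiting probability greater than $\eps$, for every $T$. This contradicts Lemma~\ref{interface}. So $\bar\iota$ is constant.

By the law of large numbers for the marks,
\[
\bar\iota=\lim_{k\to\infty}\frac{\sum_{i=0}^kq_iF_i}{\sum_{i=0}^kq_i}.
\]
The measure $q(a_0)^{-1}\mathbb Q_\rho$ is shift invariant. The ergodic theorem therefore identifies this limit with the conditional expectation of $F$ under $\mathbb Q_\rho$, given the shift invariant events. The functions $F$ span a dense subspace of $L^1(\mathbb Q_\rho)$, so those events are trivial. By \eqref{palm}, every translation invariant event is trivial under $\mathcal P_\rho$. \qed

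\subsection{The Proof of Corollary~\ref{two}}

With $X_1=X$ and $X_2=1$, equation \eqref{fug} gives
\[
\lambda_1-\lambda_2=\log X-\frac{1+b}2\log\frac N{2\pi},
\]
and only this difference affects the ensemble. For $0<r<\infty$, let $p_b(r)$ be the maximizer over $p\in[0,1]$ of
\[
p\log\big((2\pi)^{(1+b)/2}r\big)-f(p,1-p).
\]
It is continuous and nondecreasing in $r$. Since $f$ is bounded, it extends continuously with $p_b(0)=0$ and $p_b(\infty)=1$.

For $0<r<\infty$ the composition converges by Corollary~\ref{conc}. For $r=0$ or $\infty$ it converges to the corresponding vertex, because $\log\mathcal Z_\n=O(N)$ while $|\lambda_1-\lambda_2|\to\infty$. Finally, condition on the population and apply Theorem~\ref{main}. The correlation functions are bounded uniformly in the population, so their convergence survives averaging. \qed

\end{document}
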